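# Exact Tracking Control for Aerial Transportation of a Rigid Body via Rigid Links: Six Quadrotors or Four Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies position and attitude tracking for a rigid body carried by $n$ quadrotors through rigid links with non-collinear attachment points, under disturbances for which only a bound is known. The inertial properties are known, the state is measured, and no actuator limit is prescribed. If $n\ge6$ and no attachment point carries more than $n-3$ links, bounded inputs make the payload error exactly zero after any prescribed time, from any initial state, for every measurable disturbance within the bound. The same holds for every $n\ge3$ if the command is sufficiently smooth and the disturbances, other than the moments on the quadrotors, are functions of time, payload state and link directions with four bounded derivatives. These conditions are sharp. When the first fails, there is an arbitrarily small disturbance, of class $C^s$ for every $s<4$, under which no motion with bounded inputs and velocities converges to a fixed desired pose. For $n\ge3$ and merely bounded disturbances, convergence is obtained with inputs that may grow quadratically in time.

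## I. Introduction

A team of quadrotors can control both the position and the attitude of a suspended body. Static equilibria of this system were studied in [2], its differential flatness in [3], and geometric tracking controllers for the coupled dynamics in [4], [5].

The closest work to ours is that of Lee [1], who considers disturbances $\Phi\theta$ with a known bounded regressor $\Phi$ and an unknown constant $\theta$. Its main result, Proposition 2, asserts asymptotic tracking for the full dynamic model. The proof requires the initial errors to lie in a restricted domain. Later work treats constant wind on a point mass [6], disturbance estimators [7], unstructured disturbances with elastic cables [8], neural network compensation [9], and decentralized estimation [10]. However, the guarantees known to us for unstructured time-varying disturbances bound the tracking error without making it vanish.

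The objective of this paper is to determine when such disturbances can be rejected completely. For the model of [1], we prove the following without using any regressor.

- With at least six suitably attached quadrotors, every disturbance within a known bound is rejected exactly after a prescribed time. The initial state is arbitrary, and the inputs are bounded.
- Three quadrotors achieve the same for smooth commands and for disturbances with four bounded derivatives, in the sense of Section II-B.
- If the attachment condition fails, the number four cannot be lowered for motions with bounded inputs and velocities, even if the disturbance is known in advance.
- For every $n\ge3$ and every disturbance within a known bound, the errors still converge from any initial state if the inputs may grow.

The global results use a short open-loop maneuver followed by high-gain feedback. They assume links that can carry compression and actuators that do not saturate. A local version for ordinary hovering formations keeps every link in tension.

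Several ingredients are borrowed. The choice of the thrust along each link follows [1], [5], and the parameterization by internal forces follows [3]. The relation between tensions and the payload wrench is familiar from cable-driven robots [11], [12]. Carriers that circulate around a load at rest are studied, for another purpose, in [13]. Matched disturbances go back to [14], and we use the sliding mode controllers and differentiators of Levant [15], [16]. The impossibility proof adapts the structure algorithm [17] to nonsmooth signals and ends with a classical test for lacunary series; see [18]. To our knowledge, the global rejection results and the two thresholds are new.

## II. Problem Formulation

We use the notation of [1]. The payload has mass $m_0$, inertia $J_0$, position $x_0$, attitude $R_0\in\mathsf{SO}(3)$, and body angular velocity $\Omega_0$. The corresponding quantities for the $i$-th quadrotor carry the subscript $i$. Its massless link has length $l_i$, is attached at the point $\rho_i$ of the payload, and points toward the payload along $q_i\in\mathsf S^2$. Hence $x_i=x_0+R_0\rho_i-l_iq_i$.

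The vector $e_3$ points along gravity, $\hat xy=x\times y$, and $b_i=R_ie_3$. The inputs are the thrusts $f_i\in\mathbb R$ and the moments $M_i\in\mathbb R^3$.

### A. Equations of Motion

Let $T_i\in\mathbb R$ be the tension of the $i$-th link. Then $\dot R_j=R_j\hat\Omega_j$ and

$$m_0(\ddot x_0-ge_3)=-\sum_iT_iq_i+\Delta_{x_0},\tag{1}$$

$$J_0\dot\Omega_0+\hat\Omega_0J_0\Omega_0=-\sum_iT_i\hat\rho_iR_0^Tq_i+\Delta_{R_0},\tag{2}$$

$$m_i(\ddot x_i-ge_3)=-f_ib_i+T_iq_i+\Delta_{x_i},\tag{3}$$

$$J_i\dot\Omega_i+\hat\Omega_iJ_i\Omega_i=M_i+\Delta_{R_i}.\tag{4}$$

Eliminating the tensions gives the full dynamic model of [1]. The accelerations and tensions are uniquely determined, smooth in the state, and affine in the inputs and disturbances. We write

$$\Delta_F=(\Delta_{x_0},\Delta_{R_0},\Delta_{x_1},\dots,\Delta_{x_n}),\qquad \Delta_M=(\Delta_{R_1},\dots,\Delta_{R_n}).$$

### B. Tracking Problem

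Define

$$\mathcal P=\begin{bmatrix}I&\cdots&I\\ \hat\rho_1&\cdots&\hat\rho_n\end{bmatrix},\qquad A(q)=\begin{bmatrix}q_1&\cdots&q_n\\ \hat\rho_1q_1&\cdots&\hat\rho_nq_n\end{bmatrix}.$$

As in [1], we assume throughout that

$$\operatorname{rank}\mathcal P=6,\tag{5}$$

which means that the attachment points are not collinear. The results depend on whether the following also holds:

$$n\ge6,\ \text{and no point carries more than } n-3 \text{ links}.\tag{6}$$

The command is $(x_d(t),R_d(t))$, with $\dot R_d=R_d\hat\Omega_d$. The tracking errors are $e_x=x_0-x_d$, $\dot e_x$, and

$$e_R=\tfrac12(R_d^TR_0-R_0^TR_d)^\vee,\qquad e_\Omega=\Omega_0-R_0^TR_d\Omega_d.$$

For $B>0$, we consider two classes of commands and disturbances.

- **Class $\mathcal D_0(B)$.** The signals $\dot x_d,\Omega_d$ have $W^{1,\infty}$ norm at most $B$. Along the motion, $(\Delta_F,\Delta_M)$ is measurable and bounded by $B$. It may depend on the state in any way.
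- **Class $\mathcal D_4(B)$.** In addition, $\dot x_d,\Omega_d$ have $W^{5,\infty}$ norm at most $B$. Also, $\Delta_F$ is a function of $(t,x_0,R_0,q,\dot x_0,\Omega_0)$ with $W^{4,\infty}$ norm at most $B$ on the ambient Euclidean space.

All of the disturbances in [1] belong to $\mathcal D_0(B)$ for some $B$. The controller measures the state, but no acceleration or tension. Solutions of discontinuous feedback systems are understood in the sense of Filippov, and each statement applies to every solution.

## III. Control System Design Near a Nominal Motion

### A. Design of Thrust and Moment

Let $\tau\in\mathbb R^n$ be a virtual input that represents the commanded tensions. Define

$$\begin{aligned}
a_x&=-\frac1{m_0}\sum_j\tau_jq_j,\qquad a_R=-J_0^{-1}\Big(\hat\Omega_0J_0\Omega_0+\sum_j\tau_j\hat\rho_jR_0^Tq_j\Big),\\
a_i&=a_x+R_0\hat\Omega_0^2\rho_i-R_0\hat\rho_ia_R,\\
\sigma_i&=-\tau_i+m_il_i\|\dot q_i\|^2+m_i\,q_i\cdot a_i.
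\end{aligned}\tag{7}$$

Let $p_i=R_d^Tq_i$ and $c_i=R_d^Tb_i$ be the link direction and the thrust axis in the desired frame. For a second virtual input $\beta_i\perp c_i$, choose

$$f_i=-\frac{\sigma_i}{b_i\cdot q_i},\tag{8}$$

$$M_i=\hat\Omega_iJ_i\Omega_i+J_i\big\{\hat e_3(R_i^TR_d\beta_i-\hat\Omega_i^2e_3)-(e_3\cdot\Omega_i)e_3\big\}.\tag{9}$$

Near the desired pose, the payload error is described by

$$y=\big(R_d^Te_x,\ (\log R_d^TR_0)^\vee\big)\in\mathbb R^6.$$

Fix a constant nominal gravity vector $\bar g\in\mathbb R^3$, and collect the remaining exogenous effects in

$$\chi=\big(R_d^T(ge_3-\ddot x_d)-\bar g,\ \Omega_d,\ \dot\Omega_d,\ \Delta_{R_0},\ R_d^T\Delta_{x_0},\dots,R_d^T\Delta_{x_n}\big).\tag{10}$$

With $\mu=-(\tau_1p_1,\dots,\tau_np_n)$, Appendix A gives

$$\ddot y=h(y,\dot y)+\Gamma(y)\mu+\varepsilon_y,\tag{11}$$

$$\ddot p_i=-\|\dot p_i\|^2p_i+\frac{(I-p_ip_i^T)\bar a_i}{l_i}-\frac{\bar\sigma_i}{m_il_i}\Big(\frac{c_i}{c_i\cdot p_i}-p_i\Big)+\varepsilon_{p_i},\tag{12}$$

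$$\ddot c_i=-\|\dot c_i\|^2c_i+\beta_i+\varepsilon_{c_i}.\tag{13}$$

Here $h$ and $\Gamma$ are smooth, $h(0,0)=(\bar g,0)$, and $\Gamma(0)=\operatorname{diag}[m_0I,J_0]^{-1}\mathcal P$. The terms $\bar a_i,\bar\sigma_i$ are (7) evaluated at $(R_d^TR_0,e_\Omega,p,\dot p)$ in place of $(R_0,\Omega_0,q,\dot q)$. The perturbations have two properties.

- **(P1)** $\varepsilon_y$ is a smooth function of $(y,\dot y,p,\chi)$, and $\varepsilon_{p_i}$ is a smooth function of $(y,\dot y,p,\dot p_i,c_i,\chi)$.
- **(P2)** Each perturbation is a sum of terms whose coefficients are smooth in the configuration relative to the desired frame. Each term is linear in $\Delta_M$ or in an entry of $\chi$ other than $\Omega_d$, or quadratic in $\Omega_d$, or bilinear in $\Omega_d$ and $(\dot y,\dot p,\dot c)$.

A *nominal motion* is a smooth periodic or constant solution of (11)–(13) with $\varepsilon=0$, $y=0$ and constant $\tau=\tau^*$, along which $c_i^*\cdot p_i^*\ne0$ and $f_i^*=-\bar\sigma_i^*/(c_i^*\cdot p_i^*)>0$. It is of

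- *type I* if $\operatorname{rank}A(p^*(t))=6$ for all $t$;
- *type II* if it is constant and every $\tau_i^*$ is nonzero.

Both designs use the following consequence of [15], [16].

**Lemma 1.** For each integer $r\ge2$ there are constants $C_r,t_r$ with the following property. For every $k>0$ there is a dynamic controller that reads a scalar $w$ and returns $U$, with $|U|\le C_rk$. If
$$w^{(r)}=U+d,\qquad |d|\le k,\qquad |w^{(j)}(0)|\le k\quad(0\le j<r),$$
then $|w^{(j)}|\le C_rk$ for $j<r$, and $w=0$ for $t\ge t_r$. If the hypothesis holds only on an initial interval, the conclusion holds on that interval.

*Proof:* Levant constructs a bounded feedback $U_r(w,\dots,w^{(r-1)})$ that brings the inclusion $w^{(r)}\in U_r+[-1,1]$ to the origin in finite time and keeps it there. For each $L$, he also constructs a differentiator that reproduces $w,\dots,w^{(r-1)}$ exactly after a finite time whenever $|w^{(r)}|\le L$. Both times are uniform over bounded sets of initial conditions.

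For $k=1$, start the differentiator at zero with $L=1+\sup|U_r|$. Apply $U=0$ until its convergence time, and $U_r$ afterward. The bounds follow because $w^{(r)}$ and the settling time are bounded. For other $k$, scale $w$ and $U$. For the last claim, extend $d$ by zero. ∎

### B. Design for Type I

Let $z=(y,\dot y,p,\dot p,c,\dot c)$, and define $E(y,p)\in\mathbb R^{6\times n}$ by $E\tau=\Gamma(y)\mu$. It has rank six near the nominal motion. Choose

$$\tau=\tau^*+E^T(EE^T)^{-1}(U-h-E\tau^*),\tag{14}$$

so that $\ddot y=U+\varepsilon_y$. Each component of $U$ is generated from the corresponding component of $y$ by Lemma 1, with $r=2$.

When $y=\dot y=U=0$ and $\varepsilon=0$, equation (12) reduces to $\ddot p=F(p,\dot p,c)$. Each of the closed curves $p_i^*,c_i^*$ misses a point of the sphere, so it lies in a stereographic chart. In these charts, choose $\beta(t,p,\dot p,c,\dot c)$ such that the reduced dynamics satisfy

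$$(d/dt+1)^4(p-p^*)=0.\tag{15}$$

### C. Design for Type II

Here $\tau,\dot\tau,\ddot\tau,\tau^{(3)}$ are controller states, initialized at $(\tau^*,0,0,0)$ and appended to $z$. The input is $v=(\tau^{(4)},\beta)$. Let the columns of $\mathcal N$ be a basis of $\ker\mathcal P$, and define the measured internal force error $y_I=\mathcal N^T(\mu-\mu^*)$. Put

$$\xi=(y,\dots,y^{(5)},\ y_I,\dots,y_I^{(3)}).$$

For $\varepsilon=0$, differentiation gives

$$\xi=\Xi(z),\qquad (y^{(6)},y_I^{(4)})=D(z)+G(z)v.\tag{16}$$

Appendix B shows that $\Xi$ is a local diffeomorphism and that $G$ is invertible near $z^*$. Choose

$$v=G(z)^{-1}(U-D(z)),\tag{17}$$

where $U$ is generated by Lemma 1, with $r=6$ for each component of $y$ and $r=4$ for each component of $y_I$.

**Proposition 1.** Fix $\bar g$ and a nominal motion $z^*$ of type I or II, and let the command have bounded velocity. There are positive constants $k_0,K,\delta_0,t_*$ such that the corresponding controller, with $k=k_0\delta$ and $0<\delta\le\delta_0$, has the following property.

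Suppose that $\|z(0)-z^*(0)\|\le\delta$. Suppose also that, as long as $\|z-z^*\|\le2K\delta$, the signals $\Delta_M$ and $\chi$ are bounded by $\delta$. For type II, suppose the same of the first four time derivatives of $\chi$. Then:

1. $y(t)=0$ for all $t\ge t_*$;
2. $\|z-z^*\|\le K\delta$ at all times, all inputs and velocities are bounded, and $f_i>0$;
3. every link with $\tau_i^*>0$ remains in tension.

*Proof:* See Appendix B.

## IV. Control System Design for Arbitrary Initial States

In the fast time $s=\lambda t$, equations (1)–(4) keep their form. Velocities are divided by $\lambda$, while the inputs, gravity and disturbances are divided by $\lambda^2$. For large $\lambda$, the system is therefore close to an undisturbed, weightless system that starts at rest. We take $\bar g=0$ and construct nominal motions for that system.

### A. Design of Nominal Motions

Choose positive weights $w_i$ with sum one such that $\bar\rho=\sum_iw_i\rho_i$ differs from every $\rho_i$. The vectors $\nu_i=w_i(\rho_i-\bar\rho)$ are nonzero and satisfy $\mathcal P\nu=0$. Hence

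$$\tau_i^*=f_i^*=\|\nu_i\|,\qquad p_i^*=c_i^*=-\nu_i/\|\nu_i\|\tag{18}$$

is a nominal motion of type II. It exists for every team satisfying (5).

**Lemma 2.** Under (5) and (6), there are unit vectors $p_i^\circ$ with $\operatorname{rank}A(p^\circ)=6$.

*Proof:* We use Rado's theorem in its defect form [19], [20]. For finite sets of vectors $S_1,\dots,S_n$, the largest dimension spanned by choosing one vector from each set is
$$\min_{\mathcal I\subset\{1,\dots,n\}}\Big(\dim\operatorname{span}\bigcup_{i\in\mathcal I}S_i+n-|\mathcal I|\Big).$$
Take $S_i=\{(e_j,\hat\rho_ie_j):j=1,2,3\}$. The annihilator of the span consists of the rigid velocity fields that vanish at each $\rho_i$, $i\in\mathcal I$. For nonempty $\mathcal I$, the span thus has dimension three if these points coincide, five if they are collinear without coinciding, and six otherwise.

In the first case $|\mathcal I|\le n-3$ by (6). In the second, $|\mathcal I|\le n-1$ by (5). The empty set gives $n\ge6$. So the minimum is six. ∎

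For $n=6$, a rank-six formation at rest without gravity has no tension, so its thrusts vanish and give no authority over the link directions. We restore this authority by letting each link sweep a narrow cone. Let $r_i(s)$ traverse the unit circle normal to $p_i^\circ$ at unit speed, and put

$$p_i^*=\cos\phi\,p_i^\circ+\sin\phi\,r_i(s),\qquad c_i^*=-r_i(s),\qquad\tau_i^*=0.\tag{19}$$

Then $c_i^*\cdot p_i^*=-\sin\phi$, $\bar\sigma_i^*=m_il_i\sin^2\phi$ and $f_i^*=m_il_i\sin\phi$. Substitution verifies (11)–(13) with $\beta=0$. For small $\phi>0$, this is a nominal motion of type I.

### B. Design of the Initial Maneuver

**Lemma 3.** Let gravity and the disturbances be zero, and let the system be at rest in any configuration. There are bounded inputs on a finite interval $[0,s_1]$, with $f_i\ge0$, that bring the payload to rest at any given pose, with $(p,\dot p,c,\dot c)$ equal to its initial value in (18). Under (6), the same holds for (19).

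*Proof:* See Appendix C.

The controller first applies these inputs in fast time, with the target pose $(x_d(0),R_d(0))$. It then switches to feedback. The virtual inputs $\tau,\beta$ are computed in fast time and multiplied by $\lambda^2$ before they enter (7)–(9).

For rough disturbances and arbitrary $n\ge3$, we use (18) and replace (17) by the smooth feedback

$$v=-G(z)^{-1}\big(D(z)+\mathsf K\,\Xi(z)\big),\tag{20}$$

where $\mathsf K$ places all poles of the integrator chains (16) at $-1$. In this case the time scale may keep increasing after the switch. We set $ds/dt=\lambda(t)$, starting from the value $\lambda_0$ used for the maneuver, with $\dot\lambda=0$ or $\dot\lambda=1$.

**Proposition 2.** Consider the full model (1)–(4) under (5). Let $B>0$, $t_f>0$ and the initial state be arbitrary. For a sufficiently large initial time scale, the controllers above keep $f_i\ge0$ and achieve the following.

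1. Suppose that (6) holds. For all commands and disturbances in $\mathcal D_0(B)$, the payload satisfies $x_0=x_d$ and $R_0=R_d$ for $t\ge t_f$. All inputs and velocities are bounded.
2. For every $n\ge3$, the same conclusion holds for all commands and disturbances in $\mathcal D_4(B)$.
3. For every $n\ge3$ and all commands and disturbances in $\mathcal D_0(B)$, the feedback (20) with $\dot\lambda=1$ gives
$$e_x,e_R=O(t^{-2}),\qquad \dot e_x,e_\Omega=O(t^{-1}),\qquad f_i,M_i=O(t^2),$$
and $R_d^TR_0\to I$. With $\dot\lambda=0$, all inputs and velocities are bounded, and the ultimate bound on the errors is $O(1/\lambda_0)$.

*Proof:* See Appendix D.

Part 3 gives the payload convergence asserted in [1, Proposition 2], for all disturbances admitted there, without a regressor or a restriction on the initial state. Parts 1 and 2 replace convergence by exact tracking with bounded inputs. The link errors of [1] refer to directions generated inside that controller and have no counterpart here.

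The input bounds grow with $\lambda$, and the inputs in parts 1 and 2 are discontinuous. Links may be compressed during the maneuver and along (19). Collisions are not modeled, as in [1]. Since the maneuver is planned from the initial state, Proposition 2 is a statement about convergence and not about Lyapunov stability.

## V. Limits of Disturbance Rejection

Let $\mathsf e_1,\dots,\mathsf e_6$ be the standard basis of $\mathbb R^6$, extended by $\mathsf e_{j+6}=\mathsf e_j$. Define

$$W(t)=\sum_{j=1}^\infty j\,2^{-4j}\sin(2^jt)\,\mathsf e_j.\tag{21}$$

This function is $2\pi$-periodic. It belongs to the Hölder class $C^s$ for every $s<4$, because $\sum_jj2^{(s-4)j}<\infty$.

**Proposition 3.** Suppose that (6) fails. Let $(\Delta_{x_0},\Delta_{R_0})=\theta W(t)$ for any scalar $\theta\neq0$, and let the other disturbances vanish. Then no solution of (1)–(4) on $[0,\infty)$ with bounded measurable inputs and bounded velocities satisfies $(x_0,R_0)\to(x_d,I)$ for a constant $x_d$.

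*Proof:* See Appendix E.

The statement concerns all motions, so it applies to every controller, including those that know the disturbance in advance. The disturbance has the form $\Phi(t)\theta$ with $\Phi$ known and bounded. For $n\le5$, boundedness of the regressor alone therefore cannot yield the conclusion of [1, Proposition 2] with bounded signals. For the same reason, the unbounded signals allowed in part 3 of Proposition 2 cannot be avoided in general.

Propositions 2 and 3 give a complete answer for smooth commands and time-dependent disturbances in a ball of $W^{s,\infty}$, $s\ge0$. Asymptotic tracking with bounded inputs and velocities is possible for the whole ball **if and only if (6) holds or $s\ge4$**. When it is possible, tracking can be made exact after any prescribed time.

## VI. Example

Consider the box of [1], with

$$\rho_1=[0.5,\,0,\,-0.1]^T,\qquad \rho_{2,3}=[-0.5,\,\pm0.4,\,-0.1]^T,$$

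and take $\bar g=ge_3$. Three vertical links with $\tau^*=m_0g\,(\tfrac12,\tfrac14,\tfrac14)$ form a nominal motion of type II. By Proposition 1, this team rejects small disturbances with four small derivatives exactly, while keeping its links taut. By Proposition 3, it cannot reject (21) with bounded inputs and velocities, however small $\theta$ is.

Next, attach two quadrotors at each point, with link directions $\cos\phi\,e_3\pm\sin\phi\,d_j$. Here $0<\phi<\pi/2$, and $d_j$ is the unit vector from $\rho_j$ to the next vertex of the triangle. Give both links the previous tension divided by $2\cos\phi$, and take $f_i^*c_i^*=m_ige_3+\tau_i^*p_i^*$.

The columns of $A$ span the wrenches of three vertical lines through the vertices and of the three sides of the triangle. A rigid velocity field that annihilates the first three is planar, and one that also annihilates the sides is zero. Hence this hovering formation is of type I. It rejects every sufficiently small measurable disturbance exactly, with all six links in tension.

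## Appendix

### A. Error Dynamics

Without disturbances, the accelerations

$$\ddot x_0=ge_3+a_x,\qquad\dot\Omega_0=a_R,\qquad \ddot q_i=\frac{a_i}{l_i}-\frac1{m_il_i}\Big(\frac{\sigma_ib_i}{b_i\cdot q_i}+\tau_iq_i\Big)$$

satisfy (1)–(3) with $T_i=\tau_i$ and the thrust (8). By the definition of $\sigma_i$, they also satisfy the constraint $q_i\cdot\ddot q_i=-\|\dot q_i\|^2$. So they are the actual accelerations. Disturbances add to them, and to $T_i$, terms that are linear in $\Delta_F$ with coefficients depending only on $(R_0,q)$.

Next, $\ddot b_i=R_i(\hat\Omega_i^2e_3-\hat e_3\dot\Omega_i)$. Substituting (4) and (9) gives

$$\ddot b_i=-\|\dot b_i\|^2b_i+R_d\beta_i-R_i\hat e_3J_i^{-1}\Delta_{R_i},\qquad e_3\cdot\dot\Omega_i=-e_3\cdot\Omega_i+e_3\cdot J_i^{-1}\Delta_{R_i}.$$

The yaw rates therefore stay bounded, and they do not enter the dynamics of $z$.

To pass to the desired frame, use

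$$R_d^T\dot q_i=\dot p_i+\hat\Omega_dp_i,\qquad R_d^T\ddot q_i=\ddot p_i+2\hat\Omega_d\dot p_i+\hat\Omega_d^2p_i+\dot\Omega_d\times p_i,$$

and the same identities for $b_i$ and $e_x$. With $Q=R_d^TR_0$, we also have

$$\dot Q=Q\hat e_\Omega,\qquad\dot e_\Omega=\dot\Omega_0+\hat e_\Omega Q^T\Omega_d-Q^T\dot\Omega_d.$$

Finally, $e_\Omega$ equals the derivative of $(\log Q)^\vee$ multiplied by a smooth matrix that is the identity at $Q=I$.

The terms that remain when $\chi=0$ and $\Delta_M=0$ give (11)–(13). The others have the forms listed in (P1) and (P2). They do not involve $\tau$, because the coefficients of $\tau$ depend only on the configuration.

### B. Proof of Proposition 1

Let $\mathcal U$ be a closed tube of small fixed radius around $z^*$. We first derive estimates on any initial interval on which $z\in\mathcal U$ and the signal bounds hold. Constants in $O(\cdot)$ do not depend on $\delta$. By (P2), $\varepsilon=O(\delta)$.

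Both cases use the following fact. The central projection $c\mapsto c/(c\cdot p)-p$ maps each open hemisphere bounded by $p^\perp$ diffeomorphically onto $p^\perp$. Since $\bar\sigma_i\neq0$ and $\bar\sigma_i$ does not depend on $c$, the unperturbed right-hand side of (12) has an invertible derivative with respect to $c_i$.

*a) Type I.* Choose $k_0\ge1$ such that $\|\varepsilon_y\|\le k_0\delta$. Lemma 1 gives $y,\dot y,U=O(\delta)$, and $y=0$ after a fixed time.

On the nominal motion $h+E\tau^*=0$, so (14) returns $\tau^*$ and $p^*$ solves the reduced dynamics. Since (14) does not involve $c$, the matrix $F_c$ is block diagonal and invertible. In the stereographic charts, define

$$\eta=\big(p-p^*,\ \dot p-\dot p^*,\ F-\ddot p^*,\ F_p\dot p+F_{\dot p}F+F_c\dot c-p^{*(3)}\big).$$

The map $(p,\dot p,c,\dot c)\mapsto\eta$ is block triangular, with diagonal blocks $I,I,F_c,F_c$. It is thus a change of coordinates near the nominal motion, uniformly in time by periodicity.

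Along the reduced dynamics, the derivative of the last block of $\eta$ is affine in $\beta$ with an invertible coefficient. So (15) defines a smooth bounded feedback, and the reduced dynamics become $\dot\eta=A_c\eta$ with $A_c$ Hurwitz. The actual vector field differs from the reduced one by

$$O(\|y\|+\|\dot y\|+\|U\|+\|\varepsilon\|)=O(\delta).$$

Hence $\eta=O(\delta)$, and $z-z^*=O(\delta)$.

*b) Type II.* First let $\varepsilon=0$. Order the variables as

$$z_{-1}=(y,\dot y),\quad z_0=(\tau,p),\quad z_1=(\dot\tau,\dot p),\quad z_2=(\ddot\tau,c),\quad z_3=(\tau^{(3)},\dot c),\quad z_4=v.$$

By (11)–(13), $\mu^{(j)}$ depends only on $z_{-1},\dots,z_j$ for $0\le j\le4$. Its derivative with respect to $z_j$ is block diagonal over the links. For $j=0,1$, the $i$-th block is

$$(u,w)\mapsto-up_i-\tau_iw,\qquad u\in\mathbb R,\ w\perp p_i.$$

For $j=2,3,4$, it is the same map with $w$ replaced by its image under the invertible derivative of (12) with respect to $c_i$. All of these blocks are invertible because $\tau_i^*\ne0$. Moreover,

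$$\begin{bmatrix}y^{(j+2)}\\ y_I^{(j)}\end{bmatrix}=\begin{bmatrix}\Gamma(y)\\ \mathcal N^T\end{bmatrix}\mu^{(j)}+\text{a function of }z_{-1},\dots,z_{j-1}.$$

The square matrix here is invertible near $y=0$, since $\ker\Gamma(0)=\operatorname{range}\mathcal N$. Therefore $\Xi$ has a block triangular invertible Jacobian, and $G$ is invertible. Also $\Xi(z^*)=0$ and $D(z^*)=0$. Shrink $\mathcal U$ so that $\Xi$ is a chart on it and $\|G^{-1}D\|\le\frac12$.

Now restore the perturbations. By (P1), computing $y^{(6)}$ and $y_I^{(4)}$ requires four differentiations of (11), two of (12), and none of (13). No derivative of $v$ or of $\varepsilon_{c_i}$ appears. The entries of $\xi$ are smooth functions of $z,\chi,\dots,\chi^{(3)}$. The top derivatives are smooth functions of $z,v,\varepsilon_c,\chi,\dots,\chi^{(4)}$.

These functions reduce to (16) when $\varepsilon_c$ and all of the $\chi^{(j)}$ vanish. For $\|v\|\le1$, it follows that

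$$\xi=\Xi(z)+O(\delta),\qquad(y^{(6)},y_I^{(4)})=U+O(\delta),$$

with constants independent of $k_0$. Choose $k_0$ so that $k_0\delta$ bounds both the last remainder and $\xi(0)$. Then take $\delta_0$ so small that the a priori bound on $U$ gives $\|G^{-1}U\|\le\frac12$. This ensures $\|v\|\le1$.

Lemma 1 gives $\xi=O(\delta)$, and $\xi=0$ after a fixed time. Hence $\Xi(z)=O(\delta)$ and $z-z^*=O(\delta)$.

*c) Completion.* In both cases $\|z-z^*\|\le K\delta$, where $K\ge1$ is independent of $\delta$. Reduce $\delta_0$ so that the tube of radius $2K\delta_0$ lies in $\mathcal U$. By continuity, $\|z-z^*\|$ never reaches $2K\delta$, so the estimates hold for all time.

The yaw rates are bounded by Appendix A, and so the inputs are bounded. Finally, $f_i=f_i^*+O(\delta)$ and $T_i=\tau_i^*+O(\delta)$. This gives the sign claims after a last reduction of $\delta_0$. ∎

### C. Proof of Lemma 3

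Consider a smooth motion of the payload and links, with tensions satisfying (1) and (2). By (3), it requires the thrust vectors $u_i=m_i\ddot x_i-T_iq_i$.

Suppose that, on a closed interval, each $u_i$ is either identically zero or nowhere zero. Take $f_i=\|u_i\|$ and a smooth $R_i$ with $f_iR_ie_3=-u_i$, and obtain $M_i$ from (4). This realizes the motion.

Whenever the payload and links are at rest, we can insert a pause with $f_i=0$ in which $M_i$ takes $(R_i,\Omega_i)$ to any required value. So it suffices to concatenate the following motions.

*a) Turning the links.* Keep the payload at rest with $T_i=0$, and move $q_i$ along a circle of $\mathsf S^2$ through an angle $\varphi_i(s)$. Then $u_i=-m_il_i\ddot q_i$ is nonzero unless $\dot\varphi_i=\ddot\varphi_i=0$. A multiple of $3s^2-2s^3$, $0\le s\le1$, turns a link between any two directions, from rest to rest.

*b) Moving the payload.* Take a smooth path between the two poses that is constant near both ends. Let $w=(m_0R_0^T\ddot x_0,\ J_0\dot\Omega_0+\hat\Omega_0J_0\Omega_0)$, and define $T_i>0$ and $q_i$ by

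$$-T_iq_i=R_0\big(\kappa\nu+\mathcal P^T(\mathcal P\mathcal P^T)^{-1}w\big)_i.$$

This satisfies (1) and (2). As $\kappa\to\infty$, the curves $q_i$ remain bounded in $C^2$. Thus $u_i=\kappa R_0\nu_i+O(1)$ is nowhere zero for large $\kappa$. At both ends, the links are at rest along $-R_0\nu_i$.

Applying (a), (b) and a final pause reaches (18).

To reach (19), follow (b) by turning each link to a point of its cone. Then move it along the cone with $\dot\varphi_i(0)=0$, $\ddot\varphi_i(0)>0$, and $\dot\varphi_i>0$ afterward. Let the motion coincide with (19) near its end. The thrust vector is nowhere zero, and the final values of $(p,\dot p,c,\dot c)$ are those required. ∎

### D. Proof of Proposition 2

Constants in this proof depend on the model, $B$, the initial state and the initial desired pose, but not on $\lambda$.

*a) Initial maneuver.* In fast time, the initial velocities are $O(\lambda^{-1})$, and gravity and the disturbances are $O(\lambda^{-2})$. By Gronwall's inequality, the state at $s=s_1$ is within $O(\lambda^{-1})$ of the final state of Lemma 3. The desired pose has moved by $O(\lambda^{-1})$, and its velocity is of the same order.

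Start the nominal motion at $s_1$. Then $\|z-z^*\|\le\delta$ at the switch, where $\delta=C_0/\lambda$. Enlarge $C_0$ so that the scaled $\Omega_d$ is bounded by $\delta/2$. The other entries of $\chi$, and $\Delta_M$, are $O(\lambda^{-2})$.

*b) Part 1.* Use (19). For large $\lambda$, we have $\delta\le\delta_0$ and the hypotheses of Proposition 1 hold. Tracking is exact for $t\ge(s_1+t_*)/\lambda$, and this time is below $t_f$ when $\lambda$ is large.

*c) Part 2.* Use (18). It remains to bound the first four derivatives of $\chi$ with respect to $s$ while $\|z-z^*\|\le2K\delta$. On this set, (17) gives $v=O(\delta)$. The derivatives of the entries that come from gravity and the command are $O(\lambda^{-2})$.

Suppose that $\chi,\dots,\chi^{(j-1)}$ are bounded by $\delta$, where $1\le j\le4$. As in Appendix B, the derivatives of $y$ up to order $j+1$, and those of $p$ of orders $1$ to $j$, are smooth functions of $z,v,\varepsilon_c,\chi,\dots,\chi^{(j-1)}$. They vanish at the nominal values, so they are $O(\delta)$.

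The physical velocities $\dot x_0,\Omega_0$ consist of command velocities and of $\lambda$ times terms that are linear in $y$ or $dy/ds$. Since $\lambda\delta=C_0$, every argument of $\Delta_F$ has $s$-derivatives of orders $1$ to $j$ that are $O(1)$.

By the chain rule, the scaled disturbance $\lambda^{-2}\Delta_F$ has a $j$-th derivative of size $O(\lambda^{-2})$. The same is true after rotation by $R_d^T$. Thus $\|\chi^{(j)}\|\le\delta$ for large $\lambda$, which completes the induction. Proposition 1 now applies as in part 1.

*d) Part 3.* Let a prime denote $d/ds$, and form $z$ with the scaled velocities. We have

$$y''=\lambda^{-2}\ddot y-\dot\lambda\lambda^{-2}y',$$

and likewise for $p$ and $c$. For $\bar g=0$, the unperturbed right-hand sides of (11)–(13) are homogeneous of degree two when velocities have weight one and $\tau,\beta$ have weight two. They are therefore unchanged by the scaling.

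Put $\zeta=\Xi(z)$. By (20) and (P2), while $z\in\mathcal U$,

$$\zeta'=A_c\zeta+O(\lambda^{-2}+\lambda^{-1}\|\zeta\|),$$

with $A_c$ Hurwitz. Let $V$ be the square root of a quadratic Lyapunov function for $A_c$. For large $\lambda_0$, there are $\gamma,C>0$, independent of $\lambda_0$, such that

$$V'\le-\gamma V+C\lambda^{-2}.$$

Since $V=O(\lambda_0^{-1})$ at the switch, $z$ stays close to $z^*$, and $f_i>0$. Also $(\lambda^2)'=2\dot\lambda\le2$, so for large $\lambda_0$,

$$(\lambda^2V)'\le-\tfrac\gamma2\lambda^2V+C.$$

Hence $\limsup\lambda^2V\le2C/\gamma$. Asymptotically, $y=O(\lambda^{-2})$ and $\dot y=\lambda y'=O(\lambda^{-1})$. The inputs (8) and (9) are $O(\lambda^2)$. Taking $\dot\lambda=1$ or $\dot\lambda=0$ gives the two claims. ∎

### E. Proof of Proposition 3

*a) Reduction to exact tracking.* Suppose that such a solution exists. Its state remains in a compact set and is Lipschitz in time. Consider its translates by multiples of $2\pi$. Along a subsequence, the states converge uniformly on $[0,1]$ and the inputs converge weak-$*$ in $L^\infty$.

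The dynamics are affine in the inputs and periodic in time. So the limit is a solution with bounded inputs in which the payload is at rest at $(x_d,I)$. Equations (1)–(3) give, almost everywhere,

$$w:=\theta W+(m_0ge_3,0)=A(q)T,\tag{22}$$

$$m_il_i\ddot q_i=f_ib_i-m_ige_3-T_iq_i,\tag{23}$$

$$T_i=f_i\,b_i\cdot q_i+m_il_i\|\dot q_i\|^2-m_ig\,e_3\cdot q_i.\tag{24}$$

The functions $q_i,\dot q_i,b_i,\dot b_i$ are Lipschitz.

If $n\le5$, let $\Lambda=I_6$. Otherwise, some point $\rho$ carries at least $n-2$ links, and we let $\Lambda=[-\hat\rho,\ I_3]$. This takes moments about $\rho$ and removes those links from (22). In either case, after renumbering,

$$\Lambda w=\sum_{i=1}^{m}T_iL_iq_i,\tag{25}$$

where the $L_i$ are constant and $\Lambda$ has $d>m$ independent rows.

*b) One free signal per link.* A continuous function either vanishes identically or has no zero on some subinterval. After shrinking the interval, each link is therefore in one of three cases. In each case we select a bounded signal $v_i$.

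1. $b_i\cdot q_i$ has no zero. Put $v_i=T_i$.
2. $b_i\cdot q_i\equiv0$, and $b_i\cdot\dot q_i$ has no zero. By (23) and (24), $T_i$ is Lipschitz and $\dot T_i=2f_i\,b_i\cdot\dot q_i-3m_ig\,e_3\cdot\dot q_i$. Put $v_i=\dot T_i$.
3. $b_i\cdot q_i\equiv b_i\cdot\dot q_i\equiv0$. Then $\dot T_i=-3m_ig\,e_3\cdot\dot q_i$. Put $v_i=f_i$.

In every case, $f_i$ and $T_i$ are affine in $v_i$ with coefficients smooth in $(q_i,\dot q_i,b_i)$. By (23), so is $\ddot q_i$.

Let $\mathcal C_0$ be the Lipschitz functions on the current compact interval. Let $\mathcal C_{j+1}$ consist of those $\varphi\in\mathcal C_0$ for which

$$\dot\varphi=\alpha_0+\sum_{i=1}^m\alpha_iv_i\quad\text{a.e., with }\alpha_0,\dots,\alpha_m\in\mathcal C_j.$$

By induction and the chain rule, $\mathcal C_{j+1}\subset\mathcal C_j$, and each class is closed under smooth functions of finitely many of its members.

For $i\le m$ and componentwise, we first have $q_i,\dot q_i,b_i\in\mathcal C_1$. This gives $\dot q_i\in\mathcal C_2$, and then $q_i\in\mathcal C_3$. In cases 2 and 3, also $T_i\in\mathcal C_3$. Thus the right-hand side of (25) is affine in $v$ with coefficients in $\mathcal C_3$. Since $w$ is of class $C^3$, we have $w^{(j)}\in\mathcal C_{2-j}$ for $j\le2$.

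*c) Elimination.* We claim that, for $j=0,1,2,3$, there is a subinterval on which a system of $d$ scalar identities

$$Zv=\zeta,\qquad Z_1v+\zeta_1=Nw^{(j)}\tag{26}$$

holds almost everywhere. Here $Z,\zeta,Z_1,\zeta_1,N$ have entries in $\mathcal C_{3-j}$, and both $Z$ and $N$ have independent rows at every time. For $j=0$ this is (25), with the first block empty.

Given (26), choose a time at which the stacked matrix formed by $Z$ and $Z_1$ has maximal rank. On a subinterval, a fixed set of its rows, including all rows of $Z$, is a basis of its row space. This matrix has $d$ rows and $m<d$ columns, so at least one row of $Z_1$ is left over.

By Cramer's rule, each leftover row is a combination of the basis rows with coefficients in $\mathcal C_{3-j}$. Subtracting the corresponding identities eliminates $v$ and gives

$$\tilde Nw^{(j)}=\tilde\zeta,\qquad \tilde N,\tilde\zeta\in\mathcal C_{3-j}.\tag{27}$$

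Each row of $\tilde N$ is a leftover row of $N$ minus a combination of retained rows of $N$. So $\tilde N$ has at least one row, and its rows are independent. By continuity, (27) holds at every point.

If $j<3$, differentiating (27) expresses $\tilde Nw^{(j+1)}$ as an affine function of $v$ with coefficients in $\mathcal C_{2-j}$. This is the new second block. The retained identities form the new first block, and their right-hand sides lie in $\mathcal C_{2-j}$. This proves the claim.

For $j=3$, one row of (27) gives a Lipschitz vector $\eta(t)\neq0$ such that $\eta\cdot W^{(3)}$ is Lipschitz on an interval.

*d) Contradiction.* Fix an interior time $t_0$, and let $\varphi(t)=\eta(t_0)\cdot W^{(3)}(t)$. Write

$$\varphi=\eta\cdot W^{(3)}-(\eta-\eta(t_0))\cdot W^{(3)}.$$

Since $W^{(3)}$ is bounded, this shows that $|\varphi(t)-\varphi(t_0)|\le C|t-t_0|$ near $t_0$. After enlarging $C$, the bound holds for all real $t$. By (21),

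$$\varphi(t)=\sum_j\gamma_j\cos(2^jt),\qquad\gamma_j=-j2^{-j}\,\eta(t_0)\cdot\mathsf e_j.$$

Choose a Schwartz function $\psi$ such that $\omega\mapsto\int\psi(s)e^{\mathrm i\omega s}ds$ is supported in $(\frac12,2)$ and equals one at $\omega=1$. Termwise integration gives

$$\frac{|\gamma_j|}2=\Big|\int\big(\varphi(t_0+2^{-j}s)-\varphi(t_0)\big)\psi(s)\,ds\Big|\le C2^{-j}\int|s\,\psi(s)|\,ds.$$

Hence $j\,|\eta(t_0)\cdot\mathsf e_j|$ is bounded in $j$. Each basis vector occurs infinitely often, so $\eta(t_0)=0$. This is a contradiction. ∎
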